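# An exponential lower bound, for most right-hand sides, for gradient-related methods with nonmonotone penalty parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Failure of regularity in constrained optimization is often discounted because a random change of the right-hand side removes it. We show that such a change need not make the usual methods efficient. We consider methods with bounded, gradient-related steps that essentially ignore a constraint until they are near it. They include trust-region, SQP and penalty methods with bounded radii and model Hessians, with arbitrary acceptance rules and, for the classical merit functions, arbitrary penalty parameters. We construct problems with $n+3$ variables, one nonlinear inequality $c(x)\le b$, a strictly feasible starting point, and data of size polynomial in $n$ and the constants of the method. For most $b\in(0,1)$, such a method can reach an approximate stationary point, feasible to a prescribed tolerance of roughly $2^{-n}$, only with a multiplier at least $2^n$. On a suitable problem it needs about $2^{n/6}$ evaluations to do so. In contrast, a truncated exponential penalty method whose penalty parameter decreases solves the same problems with polynomially many evaluations for most $b$.

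**MSC:** 65K05; 90C30; 90C60

**Keywords:** Trust-region method; Nonmonotone penalty parameter; Regularity; Smoothed complexity

## 1. Introduction

We study the problem

$$
\min\ f(x)\quad\text{s.t.}\quad c(x)\le b,\quad x\in X, \tag{1.1}
$$

where $X\subset\mathbb R^N$ is a compact box and $f,c$ are twice continuously differentiable real functions. With a slack variable, (1.1) takes the form treated by Chen and Zhang [7]. We write $g=\nabla f$, $a=\nabla c$, $g_k=g(x_k)$, and so on. The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto $X$, and $t_+=\max\{t,0\}$.

**Definition 1.1.** A point $x\in X$ is *$(\varepsilon,\delta)$-stationary*, with multiplier $\lambda\ge0$, if

$$
\|x-\Pi(x-g(x)-\lambda a(x))\|\le\varepsilon,\qquad c(x)\le b+\delta,\qquad \min\{\lambda,\,b-c(x)\}\le\delta .
$$

Chen and Zhang combine the nonmonotone penalty parameters of Gomes, Maciel and Martínez [10] with the nonmonotone acceptance rule of Toint [15], partly in order to avoid extreme penalty values. Since they do not assume regularity, their theory allows limit points that are not stationary. One would like to know whether degenerate behavior is exceptional, and whether nonmonotonicity protects against it.

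A familiar argument suggests that it is exceptional. For example, the solution of

$$
\min\ -x\quad\text{s.t.}\quad x^3\le b,\quad -1\le x\le 1
$$

has no multiplier if $b=0$. But for $b$ uniform in $(0,1)$, its multiplier exceeds $\Lambda\ge1$ only with probability $(3\Lambda)^{-3/2}$. In general, sufficiently smooth problems are regular for almost every right-hand side [12]. For definable data, Bolte, Hochart and Pauwels [2] show that only finitely many $b$ are singular. They also give examples with exponentially many singular values, and suggest that most local methods might be inapplicable on some constraint sets even after perturbation. Their work is the closest to ours. Counting singular values does not settle the matter, however, because a method need not visit the corresponding points.

Evaluation bounds for unscaled stationarity typically assume some regularity [3,11], or grow like a power of the reciprocal tolerance [1,6]. The example of Wächter and Biegler [18] defeats a class of interior methods on a well-posed problem, through the particular way in which those methods truncate their steps. We know of no earlier lower bound that covers the usual methods together and survives a random choice of $b$, in the sense of smoothed analysis [13].

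Our main result, Theorem 3.6, is such a bound. It concerns *standard* sequences, whose steps are bounded, are gradient-related for some Lagrangian, and carry no multiplier far from the constraint. A constant $K$ quantifies these conditions. Given $n$ and a large enough $K\ge n+2$, we construct problems of size polynomial in $K$ that lead every standard sequence to record the first $n$ binary digits of $b$ in its coordinates, or else to become infeasible. The recorded digits select a region that is nearly degenerate for this very $b$. With $\delta=2^{-n}K^{-3}$ and $b$ outside a set of measure $2/K$, every $(1,\delta)$-stationary iterate then has a multiplier at least $2^n$. On a suitable member of the family, such an iterate also takes exponentially many evaluations to find. The result applies to the algorithm of [7], whatever its two degrees of nonmonotonicity.

As a complement, Theorem 4.2 shows that these problems are easy on average for another method. It uses a truncated exponential penalty and moves the penalty parameter in the direction that the classical rule forbids. Freezing the parameter at its final value makes the same method exponentially slow.

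Several ingredients are borrowed. The recording of digits imitates a successive-approximation converter. The last part of the construction hides a narrow valley, as in the lower bounds of [4,17], and uses a one-piece-per-query argument of the kind in [5]. In Section 4, lowering the penalty parameter amounts to raising a constraint level, a device used by Boob, Deng and Lan [3] under a constraint qualification. The multiplier estimate there is an algorithmic form of the monotonicity arguments of Clarke [8] and Struwe [14].

Section 2 describes the algorithms. Section 3 proves the lower bound. Section 4 treats decreasing penalty parameters and collects the results. Section 5 discusses their scope.

## 2. Description of the algorithms

**Definition 2.1.** Let $K\ge1$ and $\delta\ge0$. Let $x_{k+1}=x_k+d_k$ be a finite or infinite sequence in $X$ with $\|d_k\|\le K$, and put

$$
e_0=0,\qquad e_{k+1}=(1-\|d_k\|/K)\,e_k+|c_{k+1}-c_k-a_k^Td_k| .
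$$

The sequence is *$(K,\delta)$-standard* if, whenever $x_k$ is farther than $K$ from the boundary of $X$, there is $\lambda_k\ge0$ such that $\ell_k=g_k+\lambda_ka_k$ satisfies

$$
-\ell_k^Td_k\ge\big(\|\ell_k\|/K-K\big)\|d_k\|, \tag{2.1}
$$

$$
\lambda_k=0\quad\text{if}\quad c_k+K\|a_k\|+e_k<b-\delta . \tag{2.2}
$$

Condition (2.1) is an inexact angle condition, which permits uphill steps when $\ell_k$ is small. Condition (2.2) says that a distant constraint is ignored. The fading sum $e_k$ of linearization errors accommodates slack variables. Near the constraint, and at infeasible points, $\lambda_k$ is arbitrary. No merit function is required to decrease.

Fix $\beta\ge1$. We call a closed convex nondecreasing function $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ *admissible* if its subgradients at every $v<-\delta$ are at most $\beta(1+1/|v|)$. The following are admissible:

- the penalties $\rho v_+$ and $\rho v_+^2$, for every $\rho>0$;
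- the augmented Lagrangian term $(\bar\lambda+\rho v)_+^2/(2\rho)$, for every $\rho>0$ and $\bar\lambda\le\beta$;
- the barrier $-\mu\ln(-v)$, for $0<\mu\le\beta$;
- the indicator of $(-\infty,r]$ with $r\ge0$, which gives SQP and relaxed SQP subproblems.

**Proposition 2.2.** *Assume that $\|a\|_1\le1/10$ and $b-c\le2$ on $X$. Let $\|B_k\|\le\beta$ and $0<\Delta_k\le\beta$, and let each $\psi_k$ be admissible. Each of the following methods generates a $(K,\delta)$-standard sequence for every $K\ge6\beta^2N$, whatever rule accepts its steps.*

*(a) The step is $d_k=\alpha_kp_k$, where $\alpha_k\in[0,1]$ and $p_k$ is a KKT point of*

$$
\min\ g_k^Tp+\tfrac12p^TB_kp+\psi_k(c_k+a_k^Tp-b)
$$

*subject to $x_k+p\in X$ and an $l_2$ or $l_\infty$ trust region of radius $\Delta_k$.*

*(b) The merit function $f+\psi_k(c-b)$ has gradient $\ell=g_k+\psi_k'(c_k-b)a_k$ at $x_k$, and the step satisfies $\|d_k\|\le\Delta_k$ and the Cauchy decrease condition*

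$$
-\ell^Td_k-\tfrac12d_k^TB_kd_k\ge\beta^{-1}\|\ell\|\min\{\Delta_k,\|\ell\|/\beta\}.
$$

*(c) The $x_k$ are generated by Algorithm 2.1 of [7], applied to $c(x)+\sigma=b$, $x\in X$, $\sigma\ge0$, from $\sigma_0=b-c_0\ge0$, with the bounds imposed in both subproblems.*

**Proof.** All steps have length at most $\beta\sqrt N\le K/2$. Hence the bounds on $x$ are inactive wherever (2.1) and (2.2) must be checked. A normal vector $\nu$ to the trust region at $p$ satisfies $\nu^Tp\ge\|\nu\|\|p\|/\sqrt N$. Consequently,

$$
\|\ell+\nu\|\le\gamma\quad\Longrightarrow\quad-\ell^Tp\ge\big(\|\ell\|/\sqrt N-2\gamma\big)\|p\| . \tag{2.3}
$$

In (a), the KKT conditions give the hypothesis of (2.3) with $\gamma=\beta^2\sqrt N$ and $\ell=g_k+\lambda a_k$. Here $\lambda\in\partial\psi_k(v)$ and $v=c_k+a_k^Tp_k-b$. In (b), put $v=c_k-b$ and $\lambda=\psi_k'(v)$. Considering the cases $\|\ell\|\ge\beta^2$ and $\|\ell\|<\beta^2$ separately gives $-\ell^Td_k\ge(\|\ell\|/\beta-2\beta^2)\|d_k\|$.

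In both cases, the inequality in (2.2) implies $v<-\delta-\|a_k\|$, and so $\lambda\|a_k\|\le2\beta$. We may then replace $\lambda$ by $0$, at the cost of $4\beta\|d_k\|$ in the descent estimate. This proves (a) and (b).

For (c), let $r_k=c_k+\sigma_k-b\ge-2$ and $\bar a=(a_k,1)$. The normal step $v$ minimizes $\frac12(r_k+\bar a^Tv)^2+\frac12\|v\|^2$ subject to the bounds and $\|v\|_\infty\le0.8\Delta_k$. Put $r'=r_k+\bar a^Tv$. Then $v$ is the projection of $-r'\bar a$ onto a box containing $0$, so $r'$ lies between $0$ and $r_k$. If $r_k<0$, then $\bar a^Tv\ge v_\sigma=\min\{|r'|,0.8\Delta_k\}$, and therefore

$$
|r_k|-|r'|\ge\min\{|r_k|/2,\ 0.8\Delta_k\}\ge|r_k|\,\|d_k\|/K .
$$

The full step $\bar d=(d_k,d_\sigma)$ satisfies $\bar a^T\bar d=\bar a^Tv$, so $r_{k+1}=r'+c_{k+1}-c_k-a_k^Td_k$. By induction, $r_k\ge-e_k$, and hence also $r'\ge-e_k$.

Moreover, $|d_\sigma|\le0.98\Delta_k$. Let $\lambda_k\ge0$ be the multiplier of $\sigma_k+d_\sigma\ge0$ in the tangential subproblem. The multiplier of the equality is then $\lambda_k-(B_k\bar d)_\sigma$. Thus (2.3) applies to $\ell_k$ with $\gamma=2\beta^2\sqrt{N+1}$, which gives (2.1). If $\lambda_k>0$, then $\sigma_k+d_\sigma=0$ and $c_k+a_k^Td_k-b=r'\ge-e_k$. This gives (2.2). $\square$

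We next describe a method outside this class. For constants $\Lambda,s>0$, let

$$
\psi(v,\rho)=\int_{-\infty}^v\min\{\Lambda,\rho e^{w/s}\}\,dw .
$$

This is the exponential penalty (see, e.g., [16]) with its multiplier estimate $\psi'=\partial\psi/\partial v$ truncated at $\Lambda$. With $L=1+\Lambda$, define

$$
M_k(d,\rho)=f_k+g_k^Td+\psi(c_k+a_k^Td-b,\rho)+\tfrac L2\|d\|^2 .
$$

Let $d_k(\rho)$ minimize $M_k(\cdot,\rho)$ subject to $x_k+d\in X$, and put $\mathrm{pred}_k(\rho)=M_k(0,\rho)-M_k(d_k(\rho),\rho)$.

**Algorithm 2.3.**

*Step 0:* Given $x_0$, $b>0$, $D\ge0$ and $\varepsilon,\delta,\tau\in(0,1]$, set

$$
\Lambda=2(D+1)/\tau,\quad s=\delta^2/\Lambda,\quad \eta=\varepsilon^2/(32L),\quad \rho_{-1}=\Lambda e^{b/s},\quad k=0 .
$$

*Step 1:* If $\mathrm{pred}_k(\rho)<\eta$ for all $\rho\in[\Lambda,\rho_{k-1}]$, set $\bar x=x_k$ and go to Step 3.

*Step 2:* Let $\rho_k$ be the largest $\rho\in[\Lambda,\rho_{k-1}]$ with $\mathrm{pred}_k(\rho)\ge\eta$. Set $x_{k+1}=x_k+d_k(\rho_k)$ and $k:=k+1$, and go to Step 1.

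*Step 3:* Take $\lceil5\ln(\Lambda/s)\rceil$ further steps, each minimizing $M_k(d,\Lambda)+L\|x_k+d-\bar x\|^2$ subject to $x_k+d\in X$. Return the last iterate $x$ and $\lambda=\psi'(c(x)-b,\Lambda)$.

**Remark.** The search for $\rho_k$ needs no new evaluations of $f$ or $c$. The large value $\rho_{-1}$ need not be stored, since only $s\ln(\rho/\Lambda)\in[0,b]$ matters. We assume that this search and the subproblems are carried out exactly.

## 3. A lower bound for standard methods

Throughout this section,

$$
n\ge1,\qquad K\ge\max\{K_0,n+2\},\qquad \delta=2^{-n}K^{-3},\qquad J=\lfloor2^{n/6}\rfloor ,
$$

where $K_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. Let $E(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $E$ is $C^2$ and $0\le E'\le2$.

An *evaluation* returns the values and the first and second derivatives of the data at one point. A method may be randomized and may evaluate at any points, but its iterates must be among the evaluated points.

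**Lemma 3.1.** *There is a random $C^2$ function $h:[-6,6]^2\to[-1,0]$ with the following properties.*

*(i) Its first and second derivatives are $O(2^n)$.*

*(ii) If $\|z\|\ge5$, then $z^T\nabla h(z)\ge0$.*

*(iii) For any method, the probability that $\|\nabla h\|<10^{-3}$ at one of its first $J$ evaluation points is at most $8/J$.*

**Proof.** Let $\theta_1,\dots,\theta_J$ be independent and uniform on $[0,1/(4J)]$, and let $w=J^{-3}$. Put

$$
\gamma(z_1)=\sum_{i=1}^J\theta_iE\big(J(z_1-1)-i+1\big),\qquad A(z_1)=10(z_1+2)E(z_1+2)E(3-z_1),
$$

$$
\zeta=\frac{z_2-\gamma(z_1)}w,\qquad H(z)=\frac{z_1^2}2+\sqrt{w^2+z_2^2}-A(z_1)(1-\zeta^2)_+^3,\qquad h=\frac{H-50}{100}.
$$

We have $|H|\le50$ and $0\le\gamma'\le1/2$. The first and second derivatives of $H$ are $O(w^{-2})=O(2^n)$, and its last term vanishes near any point with $\|z\|\ge5$. This proves (i) and (ii).

We claim that

$$
\|\nabla H(z)\|<1/10\quad\Longrightarrow\quad z_1>2\ \text{ and }\ |\zeta|<1 . \tag{3.1}
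$$

Suppose first that $z_1\le1$. Then $\gamma=\gamma'=0$, and both terms of $\partial_2H$ have the sign of $\zeta$. Hence $|\zeta|/\sqrt{1+\zeta^2}<1/10$ and $(1-\zeta^2)^3\ge1/2$. Since $A'\ge0$ for $z_1\le2$ and $A'=10$ on $[-1,2]$, we get $\partial_1H\le-1$, a contradiction.

So $z_1>1$. The quantity

$$
\partial_1H+\gamma'\partial_2H=z_1+\frac{\gamma'z_2}{\sqrt{w^2+z_2^2}}-A'(z_1)(1-\zeta^2)_+^3
$$

has absolute value below $1/8$, which forces $|\zeta|<1$. If $z_1\le2$, it also forces $10(1-\zeta^2)^3\in[3/8,21/8]$, and so $1-\zeta^2\in[1/3,2/3]$. Then $6|\zeta|(1-\zeta^2)^2\ge1/3$ and $A\ge30$, whence $|\partial_2H|\ge10/w-1>1$. This proves (3.1).

Now simulate the method as follows. Answer its $k$th evaluation correctly if the point satisfies $z_1\le1+k/J$. Otherwise, answer as though the last term of $H$ were absent. This answer uses only $\theta_1,\dots,\theta_k$. Thus the $k$th simulated point depends only on $\theta_1,\dots,\theta_{k-1}$ and the method's own randomness.

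If that point has $z_1>1+k/J$, then $\theta_k$ enters $\gamma(z_1)$ with coefficient one. Hence the probability that $z_1>1+k/J$ and $|\zeta|\le1$ is at most $8Jw$. With probability at least $1-8J^2w=1-8/J$, this happens for no $k\le J$. The simulation then agrees with the true run, and (3.1) gives (iii). $\square$

We now construct the problems. Let $m=K^2$ and $U=5mn$. The unscaled variables are

$$
\xi=(u,y,z)\in\hat X=[-1,2U+3]\times[-3,3]^n\times[-6,6]^2 .
$$

The coordinate $u$ acts as a clock. Stage $j$ is the range $0\le t_j\le5m$, where $t_j=u-5m(j-1)$. The walls of the construction are given by

$$
q(t,y)=(-2-y)_+^3+\big(y+1-3E(t)\big)_+^3+\big(1-y^2-(3m+2-t)_+^3\big)_+^3,
$$

$$
Q(\xi)=\sum_{j=1}^nq(t_j,y_j)+(-u)_+^3+(u-2U-2)_+^3+(\|z\|^2-25)_+^3 .
$$

On $\{Q=0\}$, the coordinate $y_j$ lies in $[-2,-1]$ before stage $j$. During the stage it can range over $[-2,2]$, until the last term of $q$, which we call the *partition*, separates $[-2,-1]$ from $[1,2]$. The digit stored in $y_j$ is $S(y_j)$, where $S(y)=E(2y+1)$.

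To drive $y_j$, put $Z(y)=\int_{1/2}^y(1-E(2v))\,dv$ and

$$
V(t,y)=E(t/m)\,E(5-t/m)\,\big(-y+2E(t/m-2)Z(y)\big).
$$

This function vanishes unless $0<t<5m$. For $|y|\le3$ it satisfies $|V|\le10$, $|\partial_tV|\le20/m$ and $|\partial_yV|\le1$. Directly from the formulas,

$$
V=-y,\quad\partial_yq\le0\qquad\text{if } m\le t\le2m,\ y\le2,\quad\text{or if } m\le t\le4m,\ \tfrac12\le y\le2; \tag{3.2}
$$

$$
\partial_yV=1,\quad\partial_yq\ge0\qquad\text{if } 3m\le t\le4m,\ -2\le y\le0 . \tag{3.3}
$$

Define a weight $\omega$ by

$$
\log_2\omega(u)=-\frac u{5m}\big(1-E(u/U-1)\big).
$$

Then $\omega\le2$, $|\omega'|\le\omega$ and $\omega''=O(\omega)$ on $\hat X$. Also $\omega'\le0$ for $u\le U$, $2^{-j}\le\omega\le2^{1-j}$ during stage $j$, and $\omega=1$ for $u\ge2U$. Finally, let

$$
F_0=-\frac{40u}m+\sum_{j=1}^nV(t_j,y_j),\qquad
C_0=\sum_{j=1}^n2^{-j}S(y_j)+2^{-n}\big(E(u-2U)h(z)+3E(u-2U-1)\big),
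$$

$$
F=F_0+K^{15}Q,\qquad C=C_0+K^{15}\omega Q .
$$

The family $\mathcal P(n,K)$ contains, for each realization of $h$, problem (1.1) with

$$
X=K^{21}\hat X,\qquad f(x)=K^{25}F(K^{-21}x),\qquad c(x)=C(K^{-21}x). \tag{3.4}
$$

The starting point $x_0$ corresponds to $u=0$, $y_1=\dots=y_n=-1$ and $z=0$. There $Q=0$ and $c=0$. None of these data depends on $b$.

**Lemma 3.2.** *On $X$, the Hessians of $f$ and $c$ have norm at most $1$, $\|a\|\le K^{-4}$ and $c\ge-1$. The side lengths of $X$, $|f|$, $|c|$ and $\|g\|$ are at most $K^{42}$. At every $\xi\in\hat X$ with $Q(\xi)\le2K^{-18}$:*

*(i) the distance to the boundary of $\hat X$ is at least $1/2$;*

*(ii) $y_j\le-3/4$ if $t_j\le0$, and $|y_j|\ge3/4$ if $t_j\ge3m+2$;*

*(iii) $\|\nabla Q\|\ge3(Q/K)^{2/3}\ge Q$;*

*(iv) $\|\nabla C_0\|=O(\omega)$, and $\|\nabla C\|,\|\nabla^2C\|\le K^{17}\omega$.*

**Proof.** On $\hat X$, the functions $Q,F_0,C_0$ and their first two derivatives are $O(K)$. Thus $F$, $C$ and their first two derivatives are bounded by $K^{17}$. The global bounds follow from (3.4) and $h\ge-1$.

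Each term of $Q$ has the form $\phi_+^3$. If $Q\le2K^{-18}$, then every such $\phi$ is at most $2K^{-6}$, which gives (i) and (ii).

Each positive $\phi$ has $\|\nabla\phi\|\ge1$. For the partition, this holds because $y^2\ge1/4$ or $(3m+2-t)_+^3\ge1/4$. For the other terms it is immediate. At most $n+2\le K$ terms are positive at one point. Their gradients are orthogonal, because the three terms of $q$ are positive on disjoint sets and different terms depend on $u$ on disjoint intervals. Considering the largest term gives (iii).

By (ii), $S(y_j)$ is locally constant except during stage $j$, when $\omega\ge2^{-j}$. The last term of $C_0$ has derivatives $O(1)$ and vanishes unless $u>2U$, when $\omega=1$. Together with the bounds on $Q$ and $\omega$, this gives (iv). $\square$

Consider now a $(K,\delta)$-standard sequence from $x_0$. Put $\xi_k=K^{-21}x_k$ and $p_k=K^{-21}d_k$, so that $\|p_k\|\le K^{-20}$. For $\lambda\ge0$, write $\hat\lambda=K^{-25}\lambda$ and $\mu=K^{15}(1+\hat\lambda\omega)$. Then $g+\lambda a=K^4G$, where

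$$
G=\nabla F+\hat\lambda\nabla C=\mu\nabla Q+\nabla F_0+\hat\lambda\nabla C_0+\hat\lambda K^{15}Q\,\nabla\omega . \tag{3.5}
$$

Condition (2.1) becomes

$$
-G^Tp_k\ge\big(\|G\|/K-K^{-3}\big)\|p_k\| . \tag{3.6}
$$

The walls appear in both $F$ and $C$, so no choice of multipliers can carry the iterates through them.

**Lemma 3.3.** *For all $k$, we have $Q(\xi_k)\le K^{-18}$ and $e_k\le K^{-3}\omega(u_k)$.*

**Proof.** Both statements hold for $k=0$. Assume them for $k$. By Lemma 3.2(i), condition (3.6) applies. Along the step, $Q$ changes by $O(K^{-19})$, hence by at most $K^{-18}/2$. For the first statement we may therefore assume $Q(\xi_k)\ge K^{-18}/2$.

Lemma 3.2(iii) then gives $\|\nabla Q\|\ge K^{-13}$, so

$$
R:=\mu\|\nabla Q\|\ge K^2(1+\hat\lambda\omega).
$$

The last three terms of (3.5) are $O(1+\hat\lambda\omega)=O(R/K^2)$. By (3.6),

$$
-\mu\nabla Q^Tp_k\ge\big(R/K-O(R/K^2)-K^{-3}\big)\|p_k\|\ge\frac R{2K}\|p_k\| .
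$$

It follows that

$$
Q(\xi_{k+1})\le Q(\xi_k)-\tfrac12K^{-14}\|p_k\|+O(K)\|p_k\|^2\le Q(\xi_k).
$$

In all cases the whole step lies in $\{Q\le2K^{-18}\}$. By Lemma 3.2(iv), its linearization error is at most $K^{17}\omega(u_k)\|p_k\|^2$. Hence

$$
e_{k+1}\le K^{-3}\omega(u_k)\big(1-K^{20}\|p_k\|+K^{20}\|p_k\|^2\big)\le K^{-3}\omega(u_k)(1-\|p_k\|)\le K^{-3}\omega(u_{k+1}),
$$

where the last inequality uses $|\omega'|\le\omega$. $\square$

Call $b\in(0,1)$ *typical* if $\operatorname{dist}(2^jb,\mathbb Z)\ge K^{-2}$ for $j=1,\dots,n$. The remaining values have measure at most $2nK^{-2}\le2/K$. Let $b_j$ be the binary digits of a typical $b$, and put $b^{(j)}=\sum_{i\le j}2^{-i}b_i$.

Call $\xi$ *low* if, for some $j$,

$$
b_j=1,\qquad S(y_i)=b_i\ \text{ for all } i<j,\qquad t_j\ge3m,\qquad y_j<\tfrac12 . \tag{3.7}
$$

A low point could go on to store a number below $b^{(n)}$, and so keep a useful amount of slack. The next lemma shows that a standard sequence never does this.

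**Lemma 3.4.** *If $b$ is typical, then no $\xi_k$ is low.*

**Proof.** Suppose, by contradiction, that $\xi_{k_2}$ is the first low iterate, and let $j$ be as in (3.7). If $t_j>3m+3$ there, Lemma 3.2(ii) shows that $y_1,\dots,y_j$ had the same signs at the preceding iterate, which would also be low. So $3m\le t_j\le3m+3$ at $k_2$.

Let $k_1\ge1$ be the smallest index such that $m\le t_j\le4m$ for all $k\in[k_1,k_2]$. For these $k$, Lemma 3.2(ii) gives $S(y_i)=b_i$ for $i<j$ and $S(y_i)=0$ for $i>j$. Since $b_j=1$, we have $C_0\le b^{(j)}$. By Lemmas 3.2 and 3.3,

$$
c_k+K\|a_k\|+e_k+\delta\le b^{(j)}+3K^{-3}\omega+\delta\le b^{(j)}+7K^{-3}2^{-j}<b .
$$

Thus $\lambda_k=0$ by (2.2). From (3.6) and $\|\nabla^2F\|\le K^{17}$, we obtain

$$
F(\xi_{k+1})\le F(\xi_k)-\frac{\|p_k\|}{2K}\qquad\text{if } k_1\le k<k_2\ \text{ and }\ \|\nabla F(\xi_k)\|\ge1 . \tag{3.8}
$$

We first show that $y_j\ge3/4$ at some index in $[k_1,k_2]$. There are two cases.

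*Case 1: $t_j>4m$ at index $k_1-1$.* Then $t_j>3m+3$ at $k_1$, so $k_1<k_2$ and $\xi_{k_1}$ is not low. Hence $y_j\ge1/2$ there, and Lemma 3.2(ii) gives $y_j\ge3/4$.

*Case 2: $t_j<m$ at index $k_1-1$.* Let $k_3\le k_2$ be the first index after $k_1$ with $t_j>2m$. Suppose that $y_j<3/4$ on $[k_1,k_3)$. Then $\partial F/\partial y_j\le-1$ at these iterates, by (3.2). Their steps have total length at least $m-1$, so (3.8) lowers $F$ by at least $(m-1)/(2K)\ge K/3$. On the other hand, the bounds on $V$ and $Q$ give $F(\xi_{k_1})-F(\xi_{k_3})\le62$. This is impossible for large $K$.

Now let $k'$ be the last index in $[k_1,k_2]$ with $y_j\ge3/4$, and let $k''\le k_2$ be the first later index with $y_j<1/2$. At the iterates strictly between them, (3.2) gives

$$
F=-40u/m-y_j+K^{15}Q,\qquad \partial F/\partial y_j\le-1 .
$$

From $k'+1$ to $k''-1$, the coordinate $y_j$ falls by at least $1/5$. Let $\Gamma$ be the total length of the corresponding steps. By (3.8),

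$$
\frac15-\frac{40\Gamma}m-K^{-3}\le F(\xi_{k''-1})-F(\xi_{k'+1})\le-\frac\Gamma{2K}.
$$

Since $m=K^2$, this is a contradiction. $\square$

**Lemma 3.5.** *Let $b$ be typical. Suppose that $x=K^{21}\xi\in X$, that $Q(\xi)\le K^{-18}$, and that $\xi$ is not low. If $\lambda\ge0$ and*

$$
c(x)\le b+\delta,\qquad\|g(x)+\lambda a(x)\|\le1,
$$

*then $\lambda\ge2^n$ and $\|\nabla h(z)\|<10^{-3}$.*

**Proof.** In the notation of (3.5), $\|G\|\le K^{-4}$. Since $\xi$ is not low, the first stored digit that differs from the corresponding digit of $b$, if there is one, must be a $1$. Hence

$$
\sum_{i\le j}2^{-i}S(y_i)\ge b^{(j)}\qquad\text{whenever } t_j\ge3m+2 . \tag{3.9}
$$

*Case 1: $u\le U$.* Here $\partial_uF_0\le-20K^{-2}$, $\partial_uC_0=0$ and $\omega'\le0$. The $u$-component of (3.5) therefore requires $\partial_uQ>0$. This happens only at the tip of a partition, so $3m+1<t_j<3m+2$ and $|y_j|<1$ for some $j$.

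If $y_j\le0$, the $y_j$-component of $G$ is at least $1$, by (3.3) and $S'\ge0$. So $y_j>0$ and $S(y_j)=1$.

The sum $\sum_{i\le j}2^{-i}S(y_i)$ is now a multiple of $2^{-j}$ and is at most $b+\delta$. Since $b$ is typical, it is at most $b^{(j)}$. By (3.9), it is at least $b^{(j-1)}+2^{-j}$. Thus $b_j=1$ and $S(y_i)=b_i$ for $i<j$. As $\xi$ is not low, $y_j\ge1/2$. But then (3.2) shows that the $y_j$-component of $G$ is at most $-1$. So Case 1 cannot occur.

*Case 2: $u>U$.* If $u\ge2U+2$, then (3.9) gives $C\ge b^{(n)}+2^{1-n}>b+\delta$. Hence $u<2U+2$ and $\partial_uQ=0$. The $y$- and $z$-components of $G$ are

$$
\mu\nabla_yQ\qquad\text{and}\qquad\mu\nabla_zQ+\hat\lambda2^{-n}E(u-2U)\nabla h(z).
$$

By Lemma 3.1(ii), the two terms of the $z$-component have a nonnegative inner product. Therefore

$$
\mu\|\nabla Q\|\le2K^{-4},\qquad\hat\lambda2^{-n}E(u-2U)\|\nabla h(z)\|\le K^{-4}. \tag{3.10}
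$$

By Lemma 3.2(iii), the last term of (3.5) has norm at most $\mu Q\le2K^{-4}$. Since $\partial_uF_0=-40K^{-2}$, the $u$-component gives

$$
\hat\lambda2^{-n}\big(E'(u-2U)h(z)+3E'(u-2U-1)\big)\ge6K^{-2}.
$$

Because $h\le0$ and $E'\le2$, it follows that $u>2U+1$ and $\hat\lambda2^{-n}\ge K^{-2}$. Thus $\lambda\ge K^{23}2^n$, and (3.10) gives $\|\nabla h(z)\|\le K^{-2}<10^{-3}$. $\square$

**Theorem 3.6.** *Let $K\ge\max\{K_0,n+2\}$, $\delta=2^{-n}K^{-3}$ and $J=\lfloor2^{n/6}\rfloor$.*

*(i) There is a set of measure at most $2/K$ such that the following holds for every $b\in(0,1)$ outside it and every problem in $\mathcal P(n,K)$. If a $(K,\delta)$-standard sequence from $x_0$ contains a $(1,\delta)$-stationary point with multiplier $\lambda$, then $\lambda\ge2^n$.*

*(ii) Let $b$ be uniform in $(0,1)$. For every deterministic or randomized method, some problem in $\mathcal P(n,K)$, chosen independently of $b$, has the following property. The probability that the method produces, within $J$ evaluations, a $(K,\delta)$-standard sequence from $x_0$ to a $(1,\delta)$-stationary point is at most $2/K+8/J$.*

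**Proof.** Let $b$ be typical, and let $x_k$ be a $(1,\delta)$-stationary point of a standard sequence. By Lemmas 3.2 and 3.3, its distance to the boundary of $X$ exceeds $1$. So the projection in Definition 1.1 is inactive, and $\|g_k+\lambda a_k\|\le1$. Lemmas 3.4 and 3.5 now give $\lambda\ge2^n$ and $\|\nabla h(z_k)\|<10^{-3}$. This proves (i).

One evaluation of $(f,c)$ can be answered with one evaluation of $h$. For each $b$, Lemma 3.1(iii) bounds by $8/J$ the probability that one of the first $J$ evaluated points has $\|\nabla h\|<10^{-3}$. By Fubini's theorem, some fixed $h$ satisfies the same bound, with the probability taken over $b$ and the method's randomness. Adding the probability that $b$ is not typical proves (ii). $\square$

**Remark.** These problems are regular in the usual sense. The function $c$ is definable in the real exponential field, so its restriction to each face of $X$ has finitely many critical values (compare [2]). For all but finitely many $b$, the gradients of the active constraints are therefore linearly independent at every feasible point.

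The proof also makes no use of complementarity. For a method with feasible iterates, the conclusions hold at every iterate satisfying $\|g+\lambda a\|\le1$ with $\lambda\ge0$.

## 4. Decreasing penalty parameters

We analyze Algorithm 2.3 under the following assumptions.

**(AS1)** The Hessians of $f$ and $c$ have norm at most $1$ on $X$, and $\|a\|\le1$ on $X$.

**(AS2)** The point $x_0$ does not depend on $b$, $c(x_0)\le0$, and $f(x_0)-\min_Xf\le D$.

Write $\rho=\Lambda e^{(b-t)/s}$ and $\Psi=\psi(\cdot,\Lambda)$. The merit function is then

$$
P_t(x)=f(x)+\psi(c(x)-b,\rho)=f(x)+\Psi(c(x)-t),
$$

which does not involve $b$. The function $\Psi$ is convex, with $0\le\Psi'\le\Lambda$. Hence $P_t+\frac L2\|\cdot\|^2$ is convex, and

$$
P_t(x_k+d)\le M_k(d,\rho)\le P_t(x_k+d)+L\|d\|^2 . \tag{4.1}
$$

As is usual for such models (see [9]), we compare them with the envelope

$$
W_t(x)=\min_{x'\in X}\ \big\{P_t(x')+L\|x'-x\|^2\big\}.
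$$

The function minimized here is $L$-strongly convex. For the point $\bar x$ of Step 1, let $x^*$ be the minimizer defining $W_b(\bar x)$, and put $\lambda^*(b)=\Psi'(c(x^*)-b)$.

**Lemma 4.1.** *Assume (AS1) and (AS2). Then Step 2 is executed at most $(D+1)/\eta$ times, and $\int_0^1\lambda^*(b)\,db\le D+1$.*

**Proof.** Let $t_k$ correspond to $\rho_k$, so that $0=t_{-1}\le t_0\le t_1\le\cdots$. By (4.1),

$$
P_{t_k}(x_{k+1})\le P_{t_k}(x_k)-\eta,\qquad W_{t_k}(x_{k+1})\le P_{t_k}(x_{k+1})\le W_{t_k}(x_k). \tag{4.2}
$$

The function $P_t$ is nonincreasing in $t$ and is at least $\min_Xf$. Also $P_0(x_0)\le f(x_0)+\Lambda s\le f(x_0)+1$. This gives the first statement.

Step 2 selects the smallest $t\in[t_{k-1},b]$ whose predicted reduction is at least $\eta$. So $b$ determines only when Steps 1 and 2 stop. Let $x_0,\dots,x_r$ be their iterates for $b=1$, and put $t_r=1$. For $t_{k-1}\le b<t_k$, we then have $\bar x=x_k$. On that interval, Danskin's theorem gives $\frac d{db}W_b(x_k)=-\lambda^*(b)$. By (4.2),

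$$
\int_0^1\lambda^*(b)\,db=\sum_{k=0}^r\big(W_{t_{k-1}}(x_k)-W_{t_k}(x_k)\big)\le W_0(x_0)-\min_Xf\le D+1 .\qquad\square
$$

**Theorem 4.2.** *Assume (AS1) and (AS2). Algorithm 2.3 uses*

$$
O\!\left(\frac{(D+1)^2}{\tau\varepsilon^2}+\ln\frac1\delta\right)
$$

*evaluations. For every $b\in(0,1)$ outside a set of measure at most $\tau$, it returns a strictly feasible $(\varepsilon,\delta)$-stationary point with multiplier below $2(D+1)/\tau$.*

**Proof.** The count follows from Lemma 4.1 and Step 3. The same lemma gives $\lambda^*\le\Lambda/2$ outside a set of measure $\tau$. Fix such a $b$.

By the test in Step 1 and (4.1), $P_b(\bar x)-W_b(\bar x)<\eta$. Strong convexity then gives $\|x^*-\bar x\|\le\varepsilon/(4L)$. By the optimality condition for $x^*$, the first residual in Definition 1.1 is at most $\varepsilon/2$ at $(x^*,\lambda^*)$.

Let $\Phi=P_b+L\|\cdot-\bar x\|^2$. Each subproblem of Step 3 is $3L$-strongly convex, so (4.1) yields

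$$
\Phi(x_{k+1})+\tfrac{3L}2\|x_{k+1}-x^*\|^2\le\Phi(x^*)+L\|x_k-x^*\|^2 .
$$

Since $x^*$ minimizes $\Phi$, each step multiplies $\|x_k-x^*\|^2$ by at most $2/3$. The returned point thus satisfies $\|x-x^*\|\le s\varepsilon/(4L\Lambda)$.

The function $\Psi'$ is $(\Lambda/s)$-Lipschitz. Hence $|\lambda-\lambda^*|\le\varepsilon/4$, and the residual changes by at most $(2+L+\Lambda/s)\|x-x^*\|\le\varepsilon/2$.

Finally, $\lambda<\Lambda$ implies $c(x)<b$ and $\lambda=\Lambda e^{-(b-c(x))/s}$. It follows that $\lambda(b-c(x))\le\Lambda s=\delta^2$, and so $\min\{\lambda,b-c(x)\}\le\delta$. $\square$

The results of the paper can now be stated together.

**Theorem 4.3.** *Let $\beta\ge1$, $K\ge\max\{K_0,6\beta^2(n+3)\}$, $\delta=2^{-n}K^{-3}$ and $J=\lfloor2^{n/6}\rfloor$, and let $b$ be uniform in $(0,1)$. Call a method slow if, on some problem in $\mathcal P(n,K)$, its probability of returning a $(1,\delta)$-stationary iterate within $J$ evaluations, starting from $x_0$, is at most $2/K+8/J$.*

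*(i) Every method of Proposition 2.2 is slow. This includes the algorithm of [7], with radii and matrices bounded by $\beta$, for every memory and every degree of nonmonotonicity of its penalty parameter.*

*(ii) Let $\psi(v,\rho)$ be any family of differentiable convex nondecreasing penalty terms with $\psi'$ nondecreasing in $\rho$. Suppose that a method uses this family with steps as in Proposition 2.2(a) or (b), never decreases $\rho$, and ends with $\psi'(-\delta,\rho)\le\beta$. Then it is slow.*

*(iii) Take $D=2K^{42}$ and $\varepsilon=1$. On every problem in $\mathcal P(n,K)$, Algorithm 2.3 returns a $(1,\delta)$-stationary point with probability at least $1-\tau$, using $O(K^{84}/\tau)$ evaluations. If its penalty parameter is held fixed by setting $\rho_{-1}=\Lambda$, it is slow.*

**Proof.** By Lemma 3.2, the hypotheses of Proposition 2.2 and Theorem 4.2 hold. Part (i) follows from Proposition 2.2 and Theorem 3.6. In (ii), monotonicity makes every penalty term used in the run admissible, so the same argument applies.

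The first statement of (iii) is Theorem 4.2. Now let $\rho_{-1}=\Lambda$. Away from the boundary of $X$, each step satisfies

$$
g_k+\lambda a_k+Ld_k+v_k=0,\qquad\lambda=\Psi'(c_k+a_k^Td_k-b).
$$

Here $v_k=0$ in Step 2 and $v_k=2L(x_{k+1}-\bar x)$ in Step 3. The distance estimates in the proof of Theorem 4.2 hold for every $b$ and give $\|v_k\|\le1$. Hence $-\ell^Td_k\ge(\|\ell\|-2)\|d_k\|$ for $\ell=g_k+\lambda a_k$. With or without active bounds, $\|d_k\|\le(\|g_k\|+\Lambda+1)/L\le2$.

Under the inequality in (2.2), we have $\lambda\le\Lambda e^{-\delta/s}\le\delta$, so $\lambda$ may be replaced by $0$. The sequence is therefore $(K,\delta)$-standard, and Theorem 3.6 applies. $\square$

The last hypothesis in (ii) is an accuracy requirement. If it fails, the final merit function for $\min\{-\beta x: x\le b\}$ has no minimizer within $\delta$ of the solution.

## 5. Discussions

Generic regularity does not explain why the usual methods work. On the problems of Section 3, regularity holds for all but finitely many $b$, and approximate stationary points with polynomially bounded multipliers are easy to find for most $b$. Even so, a standard method can reach such points only with an exponentially large multiplier. For this class of methods and for perturbations of the right-hand side, this confirms the suggestion made in [2].

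The results also show when a nonmonotone penalty parameter can help with this difficulty. With exact, quadratic or safeguarded augmented Lagrangian penalties, changing the parameter leaves a distant constraint essentially invisible, and no schedule avoids the lower bound. With the exponential penalty, a large parameter makes the constraint felt early. Lowering it from such a value keeps $b$ from influencing the path until the last steps.

The lower bound has several limitations.

- The constant $K$ is fixed before the problem is chosen, although it may grow polynomially with $n$.
- For methods with infeasible iterates, the feasibility tolerance must be exponentially small, that is, $O(n+\log K)$ binary digits.
- Only the right-hand side is random. The construction is not designed to withstand a perturbation of $\nabla c$.
- We have not verified Definition 2.1 for primal–dual interior-point Newton steps or for unbounded model Hessians.

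The powers of $K$ were chosen for ease of checking, and no claim is made about the practical performance of Algorithm 2.3. We leave open whether standard methods remain exponentially slow when the constraint gradient is perturbed as well.
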